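\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\hmu}{\hat\mu}
\newcommand{\hnu}{\hat\nu}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Consistency for the Entropy Regularized\\
Optimal Transport Independence Criterion}
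\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Liu, Pal and Harchaoui that the entropy regularized optimal transport independence criterion can be estimated at the rate $n^{-1/2}$ from sub-Gaussian data. The proof uses the fact that the two ends of an entropic optimal coupling are independent given their noisy midpoint. This reduces the theorem to the variance of an empirical average of a fixed function. No derivative estimates, covering numbers, chaining, decoupling or truncation are needed. The same argument replaces sub-Gaussianity by a moment of order $d+5$, and lowers the exponent of the scale parameter from $\lceil 5d/2\rceil+6$ to $d/2+2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The dependence between two random vectors can be measured by a divergence between their joint law and the product of their marginal laws. With the Sinkhorn divergence, one obtains the entropy regularized optimal transport independence criterion (ETIC) of \citet{liu2022}. Their main theorem bounds the mean absolute error of its plug-in estimator by a multiple of $n^{-1/2}$ for sub-Gaussian data, with polynomial dependence on the scale of the data and on the regularization.

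The theorem has two difficulties. The cost is unbounded, and the product of the empirical marginals has $n^2$ dependent atoms, built from the same sample as the empirical joint law. We handle both with one deterministic inequality. It controls the error through averages of fixed bounded functions, and each average involves only one of the two measures being compared. The dependence between the two measures then plays no role, and the dependence within each of them enters only through a variance.

\paragraph{Outline.}
Section~\ref{sec:etic} recalls ETIC and derives the midpoint factorization. Section~\ref{sec:main} states the theorem, the two propositions behind it, and a tail bound. The Appendix gives complete proofs. The only result we import from optimal transport is the classical existence and uniqueness of Schr\"odinger potentials.

\paragraph{Related Work.}
One approach to the sample complexity of entropic transport shows that the potentials are smooth and takes a supremum over a class of smooth functions \citep{genevay2019,mena2019,groppe2024}. \citet{liu2022} follow this approach. They bound derivatives of all orders, introduce a random sub-Gaussian parameter for the empirical measures, and estimate covering numbers on an unbounded domain. They then control a U-process by Hoeffding decomposition, decoupling, symmetrization and chaining. We know of no other proof of their theorem, and we use none of these steps.

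A second approach, which is the closest to ours, expands the empirical dual problem around the population potentials and uses concavity \citep{rigollet2025,stromme2023,gonzalez2026}. It avoids empirical processes, but these works assume a bounded cost and two independent samples. \citet{han2025} extend it to unbounded laws by truncation, at the price of powers of $\log n$. Also for independent samples, \citet{leung2026} find the minimax rate jointly in $n$ and the regularization, up to logarithms; their sub-Gaussian upper bound likewise loses logarithmic factors through truncation. These results therefore do not give the theorem considered here.

We take the expansion around the population potentials from \citet{rigollet2025} and \citet{stromme2023}. The midpoint factorization is the classical Markov property of the Schr\"odinger bridge \citep{leonard2014}. The Gaussian identity behind it also yields the positive random features of \citet{scetbon2020}, which \citet{liu2022} use for computation. Our contribution is to combine these two ideas in Proposition~\ref{prop:remainder}. Smaller borrowed devices are credited where they appear.

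\section{The Independence Criterion and the Midpoint Factorization}
\label{sec:etic}

We fix the notation and then derive the identity on which the proof rests.

\paragraph{Notation.}
Let $(X,Y)$ take values in $\reals^{d_1}\times\reals^{d_2}=\reals^d$, with joint law $P$ and marginals $P_X$ and $P_Y$. Put $Q:=P_X\otimes P_Y$. Given i.i.d.\ copies $\{(X_i,Y_i)\}_{i=1}^n$ of $(X,Y)$, let
\[
\hat P:=\frac1n\sum_{i=1}^n\delta_{(X_i,Y_i)}
\quad\text{and}\quad
\hat Q:=\frac1{n^2}\sum_{i,j=1}^n\delta_{(X_i,Y_j)}.
\]
We write $\mu[h]:=\int h\,d\mu$, and we call $\mu[\norm{\cdot}^s]$ the $s$-th moment of $\mu$. A law $\mu$ on $\reals^k$ is subG$(\sigma^2)$ if $\mu[e^{\norm{\cdot}^2/(2k\sigma^2)}]\le2$. Throughout, $q:=d+5$, and $C_d$ stands for constants that depend only on $d$.

\paragraph{ETIC.}
Let $c(u,v):=\norm{u-v}^2$ and $\eps>0$. For laws $\mu,\nu$ on $\reals^d$ with finite second moments, set
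\[
S_\eps(\mu,\nu):=\inf_{\gamma}\big\{\gamma[c]+\eps\KL(\gamma\Vert\mu\otimes\nu)\big\},
\qquad
\bar S_\eps(\mu,\nu):=S_\eps(\mu,\nu)-\tfrac12S_\eps(\mu,\mu)-\tfrac12S_\eps(\nu,\nu),
\]
where $\gamma$ ranges over the couplings of $\mu$ and $\nu$. The criterion and its estimator are
\[
T:=\bar S_\eps(P,Q)\quad\text{and}\quad T_n:=\bar S_\eps(\hat P,\hat Q).
\]
We drop the subscript $\eps$ when $\eps=1$.

\paragraph{Dual Representation.}
We use the following standard result \citep{csiszar1975,ruschendorf1993}; see \citet[Theorem~4.2]{nutz2021}. If $\mu$ and $\nu$ have finite second moments, there are real-valued functions $f\in L^1(\mu)$ and $g\in L^1(\nu)$ such that $p(u,v):=e^{f(u)+g(v)-c(u,v)}$ satisfies
\begin{equation}\label{eq:marginals}
\int p(u,v)\,d\nu(v)=1\ \text{ for $\mu$-a.e.\ }u,
\qquad
\int p(u,v)\,d\mu(u)=1\ \text{ for $\nu$-a.e.\ }v.
\end{equation}
The coupling $p\,d(\mu\otimes\nu)$ is optimal for $\eps=1$, so $S(\mu,\nu)=\mu[f]+\nu[g]$. These \emph{Schr\"odinger potentials} are a.e.\ unique up to opposite additive constants. We always normalize them by $\mu[f]=\nu[g]=S(\mu,\nu)/2\ge0$.

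\paragraph{Midpoint Factorization.}
Draw $(U,V)$ from the optimal coupling, and let $Z:=(U+V)/2+\xi$ with $\xi\sim\mathcal N(0,I_d/8)$ independent of $(U,V)$. With $\kappa:=(4/\pi)^{d/2}$, the density of $(U,V,Z)$ with respect to $\mu\otimes\nu\otimes dz$ is
\begin{equation}\label{eq:product}
p_z(u,v):=p(u,v)\,\kappa e^{-4\norm{z-(u+v)/2}^2}
=\kappa\,e^{f(u)-2\norm{z-u}^2}\,e^{g(v)-2\norm{z-v}^2},
\end{equation}
where the equality is the parallelogram law. Define
\[
k_z(u):=\int p_z(u,v)\,d\nu(v),\qquad
l_z(v):=\int p_z(u,v)\,d\mu(u),\qquad
\rho(z):=\mu[k_z]=\nu[l_z].
\]
As functions of $z$, these are the densities of $Z$ given $U=u$, of $Z$ given $V=v$, and of $Z$. In particular $0<\rho\le\kappa$. At all points $u,v$ where \eqref{eq:marginals} holds, we have
\begin{equation}\label{eq:midpoint}
0<k_z(u),\,l_z(v)\le\kappa,\qquad
\int k_z(u)\,dz=\int l_z(v)\,dz=1,\qquad
p_z(u,v)=\frac{k_z(u)\,l_z(v)}{\rho(z)}.
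\end{equation}
The first two statements follow from \eqref{eq:marginals} and the definition of $p_z$. The third holds because the right side of \eqref{eq:product} is a function of $u$ times a function of $v$.

\section{Main Results}
\label{sec:main}

This section states the bounds and explains how the proof fits together. The proofs are in Appendices~\ref{sec:consistency}--\ref{sec:technical}.

\paragraph{Consistency.}
We work under a moment condition, and $X$ and $Y$ may be dependent.

\begin{assumption}\label{asmp:moment}
The cost is quadratic, and $\E\norm{X}^{d+5}$ and $\E\norm{Y}^{d+5}$ are at most $M^{d+5}<\infty$.
\end{assumption}

A weighted cost $w_1\norm{x-x'}^2+w_2\norm{y-y'}^2$ reduces to this case by rescaling $X$ and $Y$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asmp:moment}, for all $n\ge1$ and $\eps>0$,
\begin{equation}\label{eq:main}
\E\abs{T_n-T}\le C_d\Big(1+\frac{M}{\sqrt\eps}\Big)^{d/2+2}\frac{\eps}{\sqrt n}.
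\end{equation}
In particular, if $P_X$ and $P_Y$ are subG$(\sigma^2)$, then
\begin{equation}\label{eq:subg}
\E\abs{T_n-T}\le C_d\bigg(1+\Big(\frac{\sigma}{\sqrt\eps}\Big)^{\lceil5d/2\rceil+6}\bigg)\frac{\eps}{\sqrt n}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:rounding}
The bound \eqref{eq:subg} is Theorem~3 of \citet{liu2022} in the form their proof gives, namely the case $\eps=1$ followed by rescaling. With $a:=\lceil5d/2\rceil+6$, their printed statement rounds the power of $\eps$ in the denominator from $a/2$ up to $\lceil5d/4\rceil+3$. That statement follows from \eqref{eq:subg} whenever $\eps\le1$ or $a$ is even.

For odd $a$, the rounded form cannot hold for all large $\eps$. Take $n=1$, so that $T_n=0$. Let the first coordinates of $X$ and $Y$ both equal $\sigma\eta$ for one uniform random sign $\eta$, and let the other coordinates vanish. Half the mass of $Q$ lies at distance $2\sigma$ from the support of $P$, while $S_\eps(P,P)$ and $S_\eps(Q,Q)$ are at most $\eps\log4$. Hence $T\ge2\sigma^2-2\eps$. For $\sigma=t\sqrt\eps$, the rounded form would give $2t^2-2\le C_d(1+t^a\eps^{-1/2})$, which fails on letting $\eps\to\infty$ and then $t\to\infty$.
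\end{remark}

To prove the theorem we compare a pair $(\mu,\nu)$ with a finitely supported pair $(\hmu,\hnu)$. Let $\hat f,\hat g,\hat p,\hat p_z,\hat\rho$ be the objects of Section~\ref{sec:etic} for $(\hmu,\hnu)$. The error is a linear term plus a remainder:
\begin{equation}\label{eq:split}
S(\hmu,\hnu)-S(\mu,\nu)=(\hmu-\mu)[f]+(\hnu-\nu)[g]+G,
\qquad G:=\hmu[\hat f-f]+\hnu[\hat g-g].
\end{equation}
Each of $\hmu$ and $\hnu$ gives its own estimate of the midpoint density $\rho$. We denote these estimates and their combined error by
\[
A(z):=\hmu[k_z],\qquad B(z):=\hnu[l_z],\qquad
\Delta:=\frac{\abs{A-\rho}+\abs{B-\rho}}{\sqrt\rho}.
\]
The first proposition says that $\Delta$ controls the remainder. It involves no randomness.

\begin{proposition}\label{prop:remainder}
Let $\mu,\nu$ have finite second moments, and let $\hmu,\hnu$ be supported on finitely many points at which the respective equations \eqref{eq:marginals} hold. Put $\alpha:=\hat f-f+\frac12$ and $\beta:=\hat g-g+\frac12$. Then
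\[
-\int\Delta\sqrt{\hat\rho}\,dz\ \le\ G\ \le\
\int\Delta\Big(\sqrt{\hmu[\alpha^2k_z]}+\sqrt{\hnu[\beta^2l_z]}\Big)dz.
\]
\end{proposition}

The functions $k_z$ and $l_z$ do not depend on $(\hmu,\hnu)$. So when these measures are random, the following property is enough to bound $\Delta$.

\begin{definition}\label{def:estimate}
Let $U_1,\dots,U_N$ be random vectors, not necessarily independent. We call $\hmu=\frac1N\sum_{i}\delta_{U_i}$ an \emph{$n$-estimate} of $\mu$ if $\E\hmu=\mu$ and $\Var(\hmu[h])\le4\mu[h^2]/n$ for every $h\in L^2(\mu)$.
\end{definition}

For $n$-estimates, the bounds $k_z,l_z\le\kappa$ give $\E\Delta(z)^2\le16\kappa/n$ at every $z$. Integrating in $z$ yields the second proposition.

\begin{proposition}\label{prop:rate}
Let $\mu,\nu$ have $q$-th moments at most $R^q$, where $R\ge1$. Let $\hmu,\hnu$ be $n$-estimates of $\mu,\nu$, with arbitrary dependence between them. Then
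\[
\E\abs{S(\hmu,\hnu)-S(\mu,\nu)}\le C_d\frac{R^{d/2+2}}{\sqrt n}.
\]
\end{proposition}

Theorem~\ref{thm:main} follows because $\hat P$ is an $n$-estimate of $P$, and $\hat Q$ is an $n$-estimate of a law within total variation distance $1/n$ of $Q$.

\paragraph{Exponential Tail Bound.}
As in \citet{liu2022}, McDiarmid's inequality turns the bound in mean into a tail bound for bounded data. We apply it to the statistic directly.

\begin{theorem}\label{thm:tail}
Suppose that $P_X$ and $P_Y$ are supported in balls of radius $D$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\abs{T_n-T}\le C_d\Big(1+\frac{D}{\sqrt\eps}\Big)^{d/2+2}\frac{\eps}{\sqrt n}
+34D^2\sqrt{\frac{\log(1/\delta)}{n}}.
\]
\end{theorem}

In the range $\eps\le D^2$ this implies their Theorem~6, in which $D/\sqrt\eps$ has the exponent $5d+16$.

\paragraph{Conclusion.}
The parametric rate for ETIC follows from the midpoint factorization and a variance bound, and it needs only finitely many moments. We do not claim that the factor $\eps^{-d/4}$, which \eqref{eq:main} gives for small $\eps$, is optimal. For the entropic cost with independent samples on a cube and $d>4$, \citet{leung2026} obtain $\eps^{1-d/4}$.

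\appendix

\section{Consistency of ETIC}
\label{sec:consistency}

We bound the moments of the potentials, prove the two propositions, and deduce Theorem~\ref{thm:main}.

\subsection{Moments of the Schr\"odinger Potentials}

The following is the only estimate on the potentials that we need. The bound on the positive part is standard; see \citet{mena2019}.

\begin{lemma}\label{lem:moments}
For $s\ge1$, both $\mu[\abs f^s]$ and $\nu[\abs g^s]$ are at most $2(\mu\otimes\nu)[c^s]\le4^s(\mu+\nu)[\norm{\cdot}^{2s}]$.
\end{lemma}

\begin{proof}
By \eqref{eq:marginals}, Jensen's inequality and $\nu[g]\ge0$, for $\mu$-a.e.\ $u$,
\[
f(u)=-\log\int e^{g(v)-c(u,v)}\,d\nu(v)\le\int c(u,v)\,d\nu(v).
\]
Hence $\mu[f_+^s]\le(\mu\otimes\nu)[c^s]$, and the same bound holds for $\nu[g_+^s]$. Next, $p(u,\cdot)$ is a probability density with respect to $\nu$ and $c\ge0$, so
\[
0\le\int p(u,v)\log p(u,v)\,d\nu(v)\le f(u)+\int g_+(v)\,p(u,v)\,d\nu(v).
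\]
Jensen's inequality gives $f_-(u)^s\le\int g_+(v)^s\,p(u,v)\,d\nu(v)$, and integrating in $u$ gives $\mu[f_-^s]\le\nu[g_+^s]$. This proves the bound for $f$, and the one for $g$ is symmetric.
\end{proof}

\subsection{Controlling the Remainder}

The upper bound below is the concavity argument of \citet{stromme2023} with one change. We first scale $p$ down until its marginals lie below $\hmu$ and $\hnu$, in the spirit of the rounding step of \citet{altschuler2017}. We do the scaling separately at each midpoint $z$.

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
Write $\omega:=\hmu\otimes\hnu$. All integrals against $\omega$ are finite sums.

\emph{Step 1. Lower bound.}
By \eqref{eq:midpoint} we have $\omega[p_z]=AB/\rho$, and by definition $\omega[\hat p_z]=\hat\rho$. Since $\hat p\,d\omega$ couples $\hmu$ and $\hnu$, the inequality $\log t\ge2-2/\sqrt t$ and the Cauchy--Schwarz inequality give
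\[
G=\omega\Big[\hat p\log\frac{\hat p}{p}\Big]
\ge2-2\,\omega\big[\sqrt{\hat p\,p}\,\big]
=2-2\int\omega\big[\sqrt{\hat p_z\,p_z}\,\big]dz
\ge2-2\int\sqrt{\hat\rho}\,\sqrt{\frac{AB}{\rho}}\,dz.
\]
Now $2\sqrt{AB/\rho}\le(A+B)/\sqrt\rho\le2\sqrt\rho+\Delta$ and $\int\sqrt{\hat\rho\rho}\,dz\le1$. The lower bound follows.

\emph{Step 2. Upper bound.}
Let $\tau:=\max\{\rho,A,B\}$ and
\[
\tilde p(u,v):=\int\frac{k_z(u)\,l_z(v)}{\tau(z)}\,dz\le\int p_z(u,v)\,dz=p(u,v).
\]
We have $\alpha(u)+\beta(v)=1+\log(\hat p/p)\le\hat p/p$, and therefore $(\alpha(u)+\beta(v))\,\tilde p\le\hat p$. Integrating against $\omega$ gives
\[
\int\Big(\hmu[\alpha k_z]\,\frac B\tau+\hnu[\beta l_z]\,\frac A\tau\Big)dz\le1.
\]
On the other hand, $G+1=\hmu[\alpha]+\hnu[\beta]=\int(\hmu[\alpha k_z]+\hnu[\beta l_z])\,dz$ by \eqref{eq:midpoint}. Subtracting, we get
\[
G\le\int\Big(\hmu[\alpha k_z]\,\frac{\tau-B}{\tau}+\hnu[\beta l_z]\,\frac{\tau-A}{\tau}\Big)dz.
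\]
By the Cauchy--Schwarz inequality, $\hmu[\alpha k_z]\le\sqrt A\,\sqrt{\hmu[\alpha^2k_z]}$. Moreover $\sqrt A/\tau\le1/\sqrt\rho$ and $0\le\tau-B\le\abs{A-\rho}+\abs{B-\rho}$. So the first term of the integrand is at most $\Delta\sqrt{\hmu[\alpha^2k_z]}$. The second term is symmetric.
\end{proof}

We next integrate a pointwise variance bound against a weight, as is commonly done for kernel density estimators; see, e.g., \citet{goldfeld2020}.

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Lemma~\ref{lem:moments} with $s=2$ and Definition~\ref{def:estimate} show that each linear term in \eqref{eq:split} has mean absolute value at most $C_dR^2/\sqrt n$. It remains to bound $\E\abs G$. Since $\E\hmu=\mu$ and $\E\hnu=\nu$, the atoms almost surely avoid the null sets in \eqref{eq:marginals}, so Proposition~\ref{prop:remainder} applies.\footnote{All quantities are measurable. The values of $\hat f$ and $\hat g$ at the atoms are the unique solution of a continuous system of equations, and they are locally bounded by Lemma~\ref{lem:moments}. Hence they depend continuously on the atoms.}

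\emph{Step 1. Variance.}
We have $\E A(z)=\rho(z)$ and $\Var A(z)\le4\mu[k_z^2]/n\le4\kappa\rho(z)/n$, and the same holds for $B$. Hence $\E\Delta(z)^2\le16\kappa/n$. Let $w(z):=1+\norm z/R$, so that $\int w^{-d-1}dz=C_dR^d$. For any random function $H\ge0$, the Cauchy--Schwarz inequality gives
\[
\Big(\E\int\Delta\sqrt H\,dz\Big)^2
\le\int\frac{\E\Delta^2}{w^{d+1}}\,dz\cdot\E\int w^{d+1}H\,dz
\le\frac{C_dR^d}{n}\,\E\int w^{d+1}H\,dz.
\]
It therefore suffices to show that $\E\int w^{d+1}H\,dz\le C_dR^4$ when $H(z)$ is $\hat\rho(z)$, $\hmu[\alpha^2k_z]$ or $\hnu[\beta^2l_z]$.

\emph{Step 2. Moments.}
Since $\rho$ is the density of $(U+V)/2+\xi$ and $R\ge1$,
\[
\int w^q\rho\,dz\le C_d\big(1+R^{-q}(\mu+\nu)[\norm{\cdot}^q]\big).
\]
The same inequality holds for $\hat\rho,\hmu,\hnu$. Thus $\int w^q\rho\,dz$ and $\E\int w^q\hat\rho\,dz$ are at most $C_d$, which settles $H=\hat\rho$.

For $H=\hmu[\alpha^2k_z]$, use $t^4w^{d+1}\le t^q+w^q$ with $t=\abs\alpha^{1/2}/R$. As $\int k_z\,dz=1$ and $\E A=\rho$, we obtain
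\[
R^{-4}\,\E\int w^{d+1}H\,dz\le R^{-q}\,\E\hmu\big[\abs\alpha^{q/2}\big]+\int w^q\rho\,dz.
\]
Lemma~\ref{lem:moments} with $s=q/2$, applied to $(\hmu,\hnu)$ and to $(\mu,\nu)$, bounds both $\E\hmu[\abs{\hat f}^{q/2}]$ and $\E\hmu[\abs f^{q/2}]=\mu[\abs f^{q/2}]$ by $C_dR^q$. So the right side is at most $C_d$. The case $H=\hnu[\beta^2l_z]$ is symmetric.
\end{proof}

\subsection{Proof of the Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing the data by $\sqrt\eps$ and setting the regularization to $1$ divides $T$ and $T_n$ by $\eps$, and $M$ by $\sqrt\eps$. So we may assume $\eps=1$. Put $R:=1+2M$ and
\[
Q_n:=\E\hat Q=\Big(1-\frac1n\Big)Q+\frac1nP.
\]
The laws $P$, $Q$ and $Q_n$ have $q$-th moments at most $R^q$.

\emph{Step 1. Fluctuation.}
Clearly $\hat P$ is an $n$-estimate of $P$. For $\hat Q$ we count covariances as in \citet{hoeffding1948}. Let $h\in L^2(Q_n)$ and $h_{ij}:=h(X_i,Y_j)$. The variables $h_{ij}$ and $h_{i'j'}$ are independent unless $\{i,j\}$ meets $\{i',j'\}$, which for given $(i,j)$ happens for at most $4n$ pairs $(i',j')$. In that case their covariance is at most $\frac12(\E h_{ij}^2+\E h_{i'j'}^2)$. Hence
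\[
\Var(\hat Q[h])\le\frac{4n}{n^4}\sum_{i,j=1}^n\E h_{ij}^2=\frac4n\,Q_n[h^2],
\]
so $\hat Q$ is an $n$-estimate of $Q_n$. Proposition~\ref{prop:rate}, applied to $(\hat P,\hat Q)$, $(\hat P,\hat P)$ and $(\hat Q,\hat Q)$, gives
\[
\E\abs{T_n-\bar S(P,Q_n)}\le C_d\frac{R^{d/2+2}}{\sqrt n}.
\]

\emph{Step 2. Bias.}
We have $\TV(Q_n,Q)\le1/n$. Applying Lemma~\ref{lem:tv} below to one argument at a time gives $\abs{\bar S(P,Q_n)-T}\le8R^2/\sqrt n$. This proves \eqref{eq:main}.

Finally, $t^{q/2}\le C_de^t$ for $t\ge0$, so subG$(\sigma^2)$ marginals satisfy Assumption~\ref{asmp:moment} with $M=C_d\sigma$. Since $d/2+2\le\lceil5d/2\rceil+6$, the bound \eqref{eq:subg} follows from \eqref{eq:main}.
\end{proof}

\section{Exponential Tail Bound}
\label{sec:tail}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Translating the data changes neither $T$ nor $T_n$, so we may center both balls at the origin. Then Assumption~\ref{asmp:moment} holds with $M=D$, and all laws involved are supported in the ball of radius $\sqrt2D$. Replacing one observation moves $\hat P$ by at most $1/n$ and $\hat Q$ by at most $2/n$ in total variation. By Lemma~\ref{lem:tv}, it changes $F:=\abs{T_n-T}$ by at most
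\[
b:=8D^2\Big(\frac3n+\frac12\cdot\frac2n+\frac12\cdot\frac4n\Big)=\frac{48D^2}{n}.
\]
The inequality of \citet{mcdiarmid1989} states that such a function of $n$ independent variables exceeds $\E F+t$ with probability at most $e^{-2t^2/(nb^2)}$. Take $t=34D^2\sqrt{\log(1/\delta)/n}$, and bound $\E F$ by Theorem~\ref{thm:main}.
\end{proof}

\section{Technical Lemma}
\label{sec:technical}

The following is a total variation version of the data processing argument of \citet{eckstein2022}. Here $\TV(\mu,\mu')$ is the least probability that $U\ne U'$ over all couplings $(U,U')$ of $\mu$ and $\mu'$.

\begin{lemma}\label{lem:tv}
If $\mu,\mu',\nu$ have fourth moments at most $R^4$, then for every $\eps>0$,
\[
\abs{S_\eps(\mu',\nu)-S_\eps(\mu,\nu)}\le4R^2\sqrt{\TV(\mu,\mu')}.
\]
If they are supported in the ball of radius $R$ about the origin, the bound improves to $4R^2\,\TV(\mu,\mu')$.
\end{lemma}

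\begin{proof}
Let $(U,V)$ be optimal for $S_\eps(\mu,\nu)$. Draw $U'\sim\mu'$ conditionally independently of $V$ given $U$, in such a way that $U\ne U'$ with probability $\TV(\mu,\mu')$. The Markov kernel that replaces $U$ by $U'$ sends the law of $(U,V)$ to that of $(U',V)$, and sends $\mu\otimes\nu$ to $\mu'\otimes\nu$. A Markov kernel cannot increase the KL divergence, so
\[
S_\eps(\mu',\nu)-S_\eps(\mu,\nu)\le\E\big[c(U',V)-c(U,V)\big]\le\E\big[c(U',V)\,\mathbf 1\{U\ne U'\}\big].
\]
In the first case, use the Cauchy--Schwarz inequality and $\E[c(U',V)^2]\le(2R)^4$. In the second, use $c(U',V)\le4R^2$. Exchanging $\mu$ and $\mu'$ gives the absolute value.
\end{proof}

\end{document}
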